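\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Reflected BSDEs with jumps and delayed generator: a short proof of
well-posedness for small Lipschitz constants, and a correction to the
optimal stopping formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the existence and uniqueness theorem of Tuo and Aman
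for reflected backward stochastic differential equations with jumps and
delayed generator. It uses It\^o's formula once, and it weakens their
condition $KTe\max(1,T)<1$ on the Lipschitz constant and the horizon to
$KT(1+T)<1$. Their identification of the solution with the value of an optimal
stopping problem, with or without ambiguity, is false as stated, and we give an
explicit counterexample. Under our smallness condition we prove this
identification at time zero in two cases: when the generator satisfies their
monotonicity condition on the jumps and is nonincreasing in the value process,
and when it satisfies the undelayed form of the condition on the jumps. Under
ambiguity we assume, as they do, that one generator of the family is the
smallest.
\end{abstract}

\noindent\textbf{MSC}: Primary: 60H10, 60G40; Secondary: 91G70, 93E20.

\noindent\textbf{Keywords}: Reflected backward stochastic differential
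equations; Delayed generators; Jump processes; Comparison principle; Optimal
stopping; Dynamic risk measures.

\section{Introduction}

The axiomatic theory of risk measures goes back to Artzner et al.\ \cite{ADEH}.
Backward stochastic differential equations (BSDEs) provide dynamic examples:
up to sign, the risk of a position is the solution of a BSDE that ends at this
position (see \cite{RG,ER}). For equations with jumps, Quenez and Sulem
\cite{QS} showed that the least risk attainable by stopping is given by a
reflected BSDE. Such equations are due to El Karoui et al.\ \cite{EKPPQ}, and
were extended to jumps in \cite{HO,Es}.

Delong and Imkeller \cite{DI1,DI2} let the generator depend on the past of the
solution. They proved well-posedness when the Lipschitz constant $K$ and the
horizon $T$ satisfy $9KTe\max(1,T)<1$, and showed that some restriction is
necessary. In the Brownian case, reflection was added by Zhou and Ren \cite{ZR}
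and by Luo and Tangpi \cite{LT}. Tuo and Aman \cite{TA} consider jumps, delay
and a right continuous obstacle with left limits (rcll) together. Their paper
makes two principal assertions.
\begin{itemize}
\item[(I)] The reflected equation has a unique solution if $KTe\max(1,T)<1$
\cite[Theorem 3.2]{TA}.
\item[(II)] Under a monotonicity condition on the jumps, this solution equals
the value of the optimal stopping problem, and of its robust version, on a
stochastic interval starting at $0$ \cite[Theorems 2.6 and 5.4]{TA}.
\end{itemize}

Our main purpose is a simpler proof of (I) at full strength.
Theorem~\ref{main} keeps all the other hypotheses of \cite{TA} and needs only
$KT(1+T)<1$. The proofs in \cite{DI2,LT,TA} iterate the whole solution in a
norm that contains $\E\sup_t|Y(t)|^2$, so they need a maximal inequality on top
of the energy estimate. The shortest proof we know for a reflected equation
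with delay, that of \cite[Theorem 3.1]{LT}, estimates $Y$ by its optimal
stopping representation and Doob's inequality, and then $Z$ by It\^o's formula.
The proof in \cite{TA} also has a separate argument for uniqueness. It reaches
its constant by applying Doob's inequality with exponent one, where that
inequality does not hold.

The maximal estimate can be dropped. Since the delay measure is deterministic,
$\sup_t\E|Y(t)|^2$ is enough to control the generator. We therefore iterate
the scalar process $g(t)=f(t,Y_t,Z_t,U_t)$ in the unweighted $L^2$ norm. One
application of It\^o's formula and one of Fubini's theorem give a contraction,
and with it both existence and uniqueness.

The tools are classical. Freezing the generator, using the Snell envelope and
discarding the reflection term by its sign come from \cite{EKPPQ}; see
\cite{HO,Es,QS} for jumps. The Fubini argument is that of \cite{DI1,DI2}.
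Cheridito and Nam \cite{CN} reduce unreflected equations to a fixed point for a
single random variable, which is close in spirit to our iteration.

Assertion (II) cannot be proved at full strength, because it is false.
Proposition~\ref{counter} refutes it at time zero, with arbitrarily small $K$.
Under $KT(1+T)<1$ we prove that one of its two inequalities holds at time zero.
We obtain equality at time zero under either of the hypotheses (B1), (B2) of
Section~\ref{sec4}. The first covers, under the jump condition of \cite{TA},
the generators $f(t,Z_t,U_t)$ for which the problem is posed in the
introduction of that paper. The passage from comparison to optimal stopping
follows \cite{QS}.

Section 2 fixes the notation and the hypotheses. Section 3 proves (I).
Section 4 contains the comparison principle at time zero, the corrected
stopping formula and the counterexample. Section 5 treats ambiguity.

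\section{Formulation of the problem}

Fix $T>0$. Let $W$ be a $d$-dimensional Brownian motion. Let $N$ be an
independent Poisson random measure on $\R_+\times E$, $E=\R^d\setminus\{0\}$,
with compensator $dt\,m(d\zeta)$, where
$\int_E(1\wedge|\zeta|^2)\,m(d\zeta)<\infty$. We write $\tilde N$ for the
compensated measure, and $|\cdot|_m$, $\langle\cdot,\cdot\rangle_m$ for the
norm and inner product of $L^2(m)$. The filtration $(\mathcal F_t)$ is the
augmented natural one, so $\mathcal F_0$ is trivial.

\subsection{Delayed BSDEs with jumps, with and without reflection}

We use the following spaces of processes on $[0,T]$.
\begin{itemize}
\item $\mathcal S^2$: adapted rcll $Y$ with $\E\sup_t|Y(t)|^2<\infty$.
\item $\mathcal H^2$: predictable $g$ with
$\|g\|^2:=\E\int_0^T|g(t)|^2dt<\infty$.
\item $\mathcal H^2_m$: predictable $U(t,\zeta)$ with
$\E\int_0^T|U(t)|_m^2dt<\infty$.
\item $\mathcal K^2$: predictable nondecreasing rcll $A$ with $A(0)=0$ and
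$\E A(T)^2<\infty$.
\end{itemize}
A \emph{triple} is an element $\Theta=(Y,Z,U)$ of
$\mathcal S^2\times(\mathcal H^2)^d\times\mathcal H^2_m$. We put
\[
M^{Z,U}(t)=\int_0^tZ\,dW+\int_0^t\!\!\int_EU\,d\tilde N,\qquad
\langle M^{Z,U}\rangle(t)=\int_0^t\big(|Z|^2+|U|_m^2\big)\,ds,
\]
and
\[
\|\Theta\|_*^2=\max\Big\{\sup_{0\le t\le T}\E|Y(t)|^2,\
\E\langle M^{Z,U}\rangle(T)\Big\}.
\]
For $t<0$ we set $\Theta(t)=(Y(0),0,0)$. The past of $\Theta$ at time $t$ is
$\Theta_t=(\Theta(t+v))_{-T\le v\le0}$. A triple is \emph{stopped at} $\tau$ if
$Y$ is constant on $[\tau,T]$ and $Z,U$ vanish after $\tau$. Stopping a triple
at $\tau$ does not change $\Theta_t$ for $t\le\tau$.

The hypotheses are those of \cite{TA}, with the same numbering. The arguments
$y,z,u$ of the generator are measurable paths on $[-T,0]$, with $y$ bounded and
$z,u$ square integrable. Inequalities involving a generator are to hold
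$\P\otimes dt$-a.e., for all values of these arguments.
\begin{description}
\item[(A1)] $\tau$ is a stopping time with values in $[0,T]$.
\item[(A2)] $\xi\in L^2(\mathcal F_\tau)$.
\item[(A3)] $f$ is product measurable and adapted,
$\|f(\cdot,0,0,0)\|<\infty$, and there are $K>0$ and a probability measure
$\alpha$ on $[-T,0]$ such that
\[
|f(t,y,z,u)-f(t,y',z',u')|^2\le
K\int\big(|y-y'|^2+|z-z'|^2+|u-u'|_m^2\big)(v)\,\alpha(dv).
\]
\item[(A4)] There is a bounded measurable $\theta=\theta^{t,y,z,u,u'}\ge-1$,
dominated in absolute value by a fixed square integrable function, such that
\[
f(t,y,z,u)-f(t,y,z,u')\ge\int\langle\theta,(u-u')(v)\rangle_m\,\alpha(dv).
\]
\item[(A5)] $S$ is adapted and rcll, $\E\sup_tS^+(t)^2<\infty$ and
$\xi\ge S(\tau)$.
\end{description}

By Fubini's theorem, every $\varphi\ge0$ that vanishes at negative times
satisfies
\begin{equation}\label{fubini}
\int_0^t\!\!\int\varphi(s+v)\,\alpha(dv)\,ds\le\int_0^t\varphi(s)\,ds.
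\end{equation}
Apply this to the $z$ and $u$ terms of (A3), and bound $\E|(Y-Y')(s+v)|^2$ by
its supremum over time. For any two triples we get
\begin{equation}\label{lip}
\|f(\cdot,\Theta_\cdot)-f(\cdot,\Theta'_\cdot)\|
\le\sqrt{K(1+T)}\;\|\Theta-\Theta'\|_*.
\end{equation}
In particular $f(\cdot,\Theta_\cdot)\in\mathcal H^2$, once this adapted process
is identified with a predictable process equal to it a.e. Throughout,
\[
\kappa=\sqrt{KT(1+T)}.
\]

\begin{definition}\label{def}
A solution of the reflected BSDE with data $(\tau,\xi,f,S)$ consists of a
triple $\Theta=(Y,Z,U)$ and a process $A\in\mathcal K^2$, both stopped at
$\tau$, such that for $0\le t\le\tau$
\begin{gather}
Y(t)=\xi+\int_t^\tau f(s,\Theta_s)\,ds+A(\tau)-A(t)
-M^{Z,U}(\tau)+M^{Z,U}(t),\label{eq}\\
Y(t)\ge S(t),\qquad\int_0^\tau\big(Y(s-)-S(s-)\big)\,dA(s)=0.\label{sko}
\end{gather}
If only \eqref{eq} is required, we call $\Theta$ a \emph{supersolution} for
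$(\tau,\xi,f)$. If \eqref{eq} holds with $A=0$, then $\Theta$ solves the
(unreflected) BSDE with data $(\tau,\xi,f)$.
\end{definition}

Besides basic stochastic calculus, we use three classical facts.
\begin{description}
\item[(F1)] Every square integrable martingale starting from $0$ is of the form
$M=M^{Z,U}$ \cite{TL}. It jumps only at the times of the atoms of $N$. These
times are totally inaccessible, so no predictable rcll process jumps there. If
$D\in\mathcal S^2$, then $\int D_-\,dM$ is a martingale.
\item[(F2)] For $G\in\mathcal S^2$, the Snell envelope
$J(t)=\esssup_{t\le\sigma\le T}\E[G(\sigma)|\mathcal F_t]$, with $\sigma$
ranging over stopping times, has a version in $\mathcal S^2$. It is a
supermartingale, $J\ge G$, and $\E J(t)=\sup_{t\le\sigma\le T}\E G(\sigma)$
\cite{EK}.
\item[(F3)] A supermartingale $J\in\mathcal S^2$ has a unique decomposition
$J=J(0)+M-A$, with $M$ a square integrable martingale and $A\in\mathcal K^2$
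\cite[Chapter VII]{DM}.
\end{description}

\subsection{The optimal stopping problem}

Let $\psi\in\mathcal S^2$ be a financial position, and let $X^{\psi,\tau}$ be
the first component of the solution of the BSDE with data
$(\tau,\psi(\tau),f)$. The risk of stopping at $\tau$ is
$\rho^{\psi,\tau}=-X^{\psi,\tau}$. Let $Y$ be the first component of the
solution of the reflected BSDE with data $(T,\psi(T),f,\psi)$. Under (A3) and
(A4), Theorem 2.6(i) of \cite{TA} asserts that
\begin{equation}\label{claim}
Y(\sigma)=\esssup_{\sigma\le\tau\le T}X^{\psi,\tau}(\sigma)
\end{equation}
for all stopping times $\sigma\le\overline\sigma=\sup_n\sigma_n$. Here
$\sigma_n$ is the first time at which the distance between the solutions for
two terminal times, minimized over all pairs of terminal times, lies outside
$(1/n,n)$. As printed, the two terminal times may coincide, so
$\overline\sigma=0$. On any reading, the assertion includes $\sigma=0$.

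\section{Existence and uniqueness for the reflected equation}

We begin with a generator that does not depend on the solution. This case is
known \cite{HO,Es,QS}. We include a proof so that the section rests on
(F1)--(F3) alone.

\begin{proposition}\label{frozen}
Assume {\rm(A1)}, {\rm(A2)} and {\rm(A5)}. For every $g\in\mathcal H^2$, the
reflected BSDE with data $(\tau,\xi,g,S)$ has a solution.
\end{proposition}

\begin{proof}
Put
\[
G(t)=\int_0^{t\wedge\tau}g\,ds+S(t)\1_{\{t<\tau\}}+\xi\1_{\{t\ge\tau\}},
\]
and let $J$ be the Snell envelope of $G(t)\vee\E[G(T)|\mathcal F_t]$, which
belongs to $\mathcal S^2$. The second reward can be collected by waiting until
$T$, so $\E J(r)=\sup_{\sigma\ge r}\E G(\sigma)$. Write $J=J(0)+M^{Z,U}-A$ by
(F3) and (F1). Since $J=G(\tau)$ on $[\tau,T]$, both $M^{Z,U}$ and $A$ are
constant there. Then $Y=J-\int_0^{\cdot\wedge\tau}g\,ds$ satisfies \eqref{eq},
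and $Y\ge S$ on $[0,\tau]$.

For $r\in[0,T)$ and $\varepsilon>0$, let
$\nu=\inf\{t\ge r:J(t)\le G(t)+\varepsilon\}$. For any stopping time
$\sigma\ge r$, we distinguish $\sigma<\nu$ from $\sigma\ge\nu$ and find
\[
\E J(r)-\E G(\sigma)=\E\big[J(\sigma)-G(\sigma)+A(\sigma)-A(r)\big]
\ge\E\big[\varepsilon\wedge(A(\nu)-A(r))\big].
\]
The left side has infimum $0$, so $A(\nu)=A(r)$. The intervals $(r,\nu]$ with
rational $r,\varepsilon$ cover $\{t>0:J(t-)>G(t-)\}$, and
$J(t-)-G(t-)=Y(t-)-S(t-)$ on $(0,\tau]$. This gives \eqref{sko}.
\end{proof}

The next lemma is the only a priori estimate we need.

\begin{lemma}\label{energy}
Let $(D,Z,U)$ be a triple with $dD=-h\,dt-dB+dM^{Z,U}$ on $[0,T]$, where
$h\in\mathcal H^2$ and $B$ is predictable, rcll and of finite variation. If the
measure $D(t-)\,dB(t)$ is nonpositive, then
\[
\|(D,Z,U)\|_*\le\|D(T)\|_{L^2}+\sqrt T\,\|h\|.
\]
\end{lemma}

\begin{proof}
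Let $M=M^{Z,U}$, $r>0$ and $w(t)=1/(T+r-t)$, so that $w'=w^2$. By (F1),
$[D]=[M]+[B]$. It\^o's formula gives
\begin{align*}
d(wD^2)&=\big((wD-h)^2-h^2\big)dt-2wD_-\,dB+w\,d[D]+2wD_-\,dM\\
&\ge-h^2dt+w\,d[M]+2wD_-\,dM.
\end{align*}
Integrate over $(t,T]$, take expectations and use $w\ge1/(T+r)$:
\[
\E\big[D(t)^2+\langle M\rangle(T)-\langle M\rangle(t)\big]
\le(T+r)\Big(\frac1r\|D(T)\|_{L^2}^2+\|h\|^2\Big).
\]
The infimum of the right side over $r$ is
$(\|D(T)\|_{L^2}+\sqrt T\|h\|)^2$.
\end{proof}

\begin{theorem}\label{main}
Assume {\rm(A1)--(A3)}, {\rm(A5)} and
\begin{equation}\label{small}
KT(1+T)<1.
\end{equation}
Then the reflected BSDE with data $(\tau,\xi,f,S)$ has a unique solution. In
particular this holds when $KTe\max(1,T)<1$.
\end{theorem}

\begin{proof}
Let $(\Theta,A)$ and $(\Theta',A')$ be solutions for two generators
$g,g'\in\mathcal H^2$. By \eqref{sko},
\[
(Y_--Y'_-)\,d(A-A')=(S_--Y'_-)\,dA+(S_--Y_-)\,dA'\le0.
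\]
Hence Lemma~\ref{energy} gives $\|\Theta-\Theta'\|_*\le\sqrt T\|g-g'\|$. In
particular the triple $\Theta^g$ given by Proposition~\ref{frozen} is unique.
Define $\Phi:\mathcal H^2\to\mathcal H^2$ by $\Phi(g)=f(\cdot,\Theta^g_\cdot)$.
By \eqref{lip},
\[
\|\Phi(g)-\Phi(g')\|\le\sqrt{K(1+T)}\,\|\Theta^g-\Theta^{g'}\|_*
\le\kappa\,\|g-g'\|.
\]
As $\kappa<1$, the map $\Phi$ has exactly one fixed point. The triples that
solve the delayed equation are exactly the $\Theta^g$ with $\Phi(g)=g$, and the
triple determines $A$ through \eqref{eq}. The last assertion follows from
$1+T<e\max(1,T)$.
\end{proof}

\begin{remark}
Take $J(t)=\E[\xi+\int_0^\tau g\,ds\,|\,\mathcal F_t]$ and $A=0$ in place of
Proposition~\ref{frozen}. The same proof then shows that the unreflected BSDE
has a unique solution under (A1)--(A3) and \eqref{small}. So $X^{\psi,\tau}$ is
well defined in all that follows.
\end{remark}

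\begin{remark}
Condition \eqref{small} is asymptotically sharp as $T\to\infty$. Following
\cite[Section 3]{DI1}, take $f(t,y,z,u)=y(-T)/T$, for which $KT^2=1$. With
$\tau=T$, $\xi=0$ and $S=0$, every function $Y(t)=c(1-t/T)$ with $c\ge0$ gives
a solution, with $Z$, $U$ and $A$ equal to zero.
\end{remark}

\section{Comparison principle at time zero and optimal stopping}\label{sec4}

\subsection{Comparison principle at time zero}

Comparison fails in general for delayed generators \cite[Section 5]{DI1}. For
Brownian equations whose generator is linear in the past of $Z$, the initial
value is nevertheless an expectation of the terminal value
\cite[Theorem 4.1]{DI1}, and so is monotone. We prove monotonicity of the
initial value under either of the following hypotheses. Paths are ordered
pointwise.
\begin{description}
\item[(B1)] (A4) holds and $f$ is nonincreasing in $y$.
\item[(B2)] $f(t,y,z,u)-f(t,y,z,u')\ge-\int_E(u-u')(0,\zeta)\,m(d\zeta)$
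whenever $u\ge u'$.
\end{description}
Without delay, a generator that is nonincreasing in $y$ corresponds to a cash
subadditive risk measure \cite{ER}. Hypothesis (B2) places no restriction on
the dependence on $y$ and $z$. It holds if $f$ is independent of $u$, if $f$ is
nondecreasing in $u$, or if (A4) holds with the Dirac mass at $0$ in place of
$\alpha$.

\begin{theorem}\label{comp}
Let $f$ satisfy {\rm(A3)}, \eqref{small}, and {\rm(B1)} or {\rm(B2)}. Let
$\Theta^1=(X^1,Z^1,U^1)$ be a supersolution for $(\tau,\xi^1,f)$, and let
$\Theta^2=(X^2,Z^2,U^2)$ solve the BSDE with data $(\tau,\xi^2,f)$. If
$\xi^1\ge\xi^2$, then $X^1(0)\ge X^2(0)$.
\end{theorem}

\begin{proof}
Put $(D,Z,U)=\Theta^1-\Theta^2$ and suppose that $x:=D(0)<0$. The generator
depends only on the past, so we may replace $\tau$ by $\inf\{t:D(t)\ge0\}$ and
stop all processes there. Then $D<0$ on $[0,\tau)$, $D(\tau)\ge0$, and
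\[
D(t)=x-\int_0^th\,ds-A(t)+M(t),
\]
where $M=M^{Z,U}$ and
$h(s)=\big(f(s,\Theta^1_s)-f(s,\Theta^2_s)\big)\1_{\{s<\tau\}}$.

\medskip
\emph{Step 1: removing the jump over zero.} This step is the Meyer--Tanaka
formula up to a first passage. Let $R=x+F+M$, where $F$ is predictable, rcll
and of finite variation, with $F(0)=0$ and no upward jumps. Let $\nu\le\tau$ be
a stopping time such that $R<0$ on $[0,\nu)$. With $R(0-)=x$, define on
$[0,\nu]$
\[
\widehat U(s,\zeta)=U(s,\zeta)\wedge\big(-R(s-)\big),\qquad
a(s)=\int_E(U-\widehat U)(s,\zeta)\,m(d\zeta),
\]
and let both vanish elsewhere. Then $|\widehat U|\le|U|$ and $a\ge0$.

At an atom $(s,\zeta)$ of $N$ with $s\le\nu$, (F1) gives
$(U-\widehat U)(s,\zeta)=R(s)^+$. This is zero for $s<\nu$, and $R(\nu)>0$ is
possible only if there is an atom at time $\nu$. Hence
$\int_0^t\int_E(U-\widehat U)\,dN=R(t)^+$ for $t\le\nu$. This process is
integrable, since $R(\nu)^+\le|\Delta M(\nu)|$, and its compensator is
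$\int_0^ta\,ds$. Subtracting it from $R$ gives
\begin{equation}\label{tanaka}
R(t)\wedge0=x+F(t)-\int_0^ta\,ds+M^{Z,\widehat U}(t),\qquad t\le\nu.
\end{equation}

\medskip
\emph{Step 2: the case {\rm(B2)}.} Apply Step 1 with $R=D$ and $\nu=\tau$. Put
\[
\widehat\Theta=(D\wedge0,Z,\widehat U),\qquad
\widehat h(s)=\big(f(s,\Theta^2_s+\widehat\Theta_s)-f(s,\Theta^2_s)\big)
\1_{\{s<\tau\}}.
\]
For $s<\tau$ we have
$\Theta^2_s+\widehat\Theta_s=(X^1_s,Z^1_s,U^2_s+\widehat U_s)$, so (B2) gives
$h+a\ge\widehat h$. Thus $B=A+\int_0^\cdot(h+a-\widehat h)\,ds$ is
nondecreasing, and \eqref{tanaka} reads
\[
d(D\wedge0)=-\widehat h\,dt-dB+dM^{Z,\widehat U}.
\]
The process $D\wedge0$ is nonpositive and ends at $0$. By Lemma~\ref{energy}
and \eqref{lip}, $\|\widehat\Theta\|_*\le\kappa\|\widehat\Theta\|_*$. Hence
$x=0$, a contradiction.

\medskip
\emph{Step 3: the case {\rm(B1)}.} We choose $F$ so that \eqref{tanaka} is a
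martingale. Let $\varepsilon=|x|/2$ and consider the equation
\[
F(t)=\int_0^t\!\!\int_E\Big(U(s,\zeta)-
\max\big\{\varepsilon,\,-x-F(s)-M(s-)\big\}\Big)^+m(d\zeta)\,ds.
\]
The integrand is nondecreasing and continuous in $F(s)$, and is at most
$U^2/\varepsilon$. So the Picard iterates starting from $0$ increase to a
continuous adapted solution $F$. Apply Step 1 with $R=x+F+M$ and
$\nu=\tau\wedge\inf\{t:R(t)\ge-\varepsilon\}$. On $[0,\nu]$ we have
$-R(s-)\ge\varepsilon$, hence $F=\int_0^\cdot a\,ds$ and
\begin{equation}\label{mart}
R(\nu)\wedge0=x+M^{Z,\widehat U}(\nu).
\end{equation}

Let $Q=\langle M^{Z,\widehat U}\rangle(\nu)$, and now put
$\widehat h(s)=f(s,X^2_s,Z^1_s,U^2_s+\widehat U_s)-f(s,\Theta^2_s)$. For
$s<\nu$ we have $X^1_s\le X^2_s$ and $U^1_s\ge U^2_s+\widehat U_s$.
Monotonicity in $y$ and the bound $\theta\ge-1$ in (A4) therefore give
\[
h(s)\ge\widehat h(s)-\int a(s+v)\,\alpha(dv).
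\]
By (A3) and \eqref{fubini}, $\int_0^\nu\widehat h^2ds\le KQ$. Using
\eqref{fubini} again and then the Cauchy--Schwarz inequality,
\[
\int_0^\nu(h+a)\,ds\ge\int_0^\nu\widehat h\,ds\ge-\sqrt{KTQ}.
\]
If $R(\nu)<-\varepsilon$, then $\nu=\tau$, and so
\[
R(\nu)=D(\tau)+A(\tau)+\int_0^\tau(h+a)\,ds\ge-\sqrt{KTQ}.
\]
In every case, $(R(\nu)\wedge0)^2\le\varepsilon^2+KTQ$. Taking second moments
in \eqref{mart},
\[
x^2+\E Q\le\varepsilon^2+KT\,\E Q.
\]
Since $KT<1$ and $\E Q<\infty$, this contradicts $\varepsilon=|x|/2$.
\end{proof}

The last computation is the classical use of Wald's identity at a square-root
boundary; compare \cite{Sh}.

\subsection{The value of the optimal stopping problem}

\begin{theorem}\label{stop}
Let $\psi\in\mathcal S^2$ and let $f$ satisfy {\rm(A3)} and \eqref{small}. Let
$(Y,Z,U,A)$ solve the reflected BSDE with data $(T,\psi(T),f,\psi)$.
\begin{itemize}
\item[(i)] For $\varepsilon>0$ and
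$\tau_\varepsilon=\inf\{t:Y(t)\le\psi(t)+\varepsilon\}$,
\[
\big|Y(0)-X^{\psi,\tau_\varepsilon}(0)\big|\le\frac{\varepsilon}{1-\kappa}.
\]
Consequently $Y(0)\le\sup_\tau X^{\psi,\tau}(0)$.
\item[(ii)] If {\rm(B1)} or {\rm(B2)} also holds, then
$Y(0)=\sup_\tau X^{\psi,\tau}(0)$. That is, the minimal risk at time zero is
$-Y(0)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) On $(0,\tau_\varepsilon]$ we have $Y_-\ge\psi_-+\varepsilon$, so
$A(\tau_\varepsilon)=0$ by \eqref{sko}. Hence $(Y,Z,U)$, stopped at
$\tau_\varepsilon$, solves the BSDE with data
$(\tau_\varepsilon,Y(\tau_\varepsilon),f)$. By right continuity,
$0\le Y(\tau_\varepsilon)-\psi(\tau_\varepsilon)\le\varepsilon$. Let $\Gamma$
be the difference between this triple and the solution with data
$(\tau_\varepsilon,\psi(\tau_\varepsilon),f)$. Lemma~\ref{energy} and
\eqref{lip} give $\|\Gamma\|_*\le\varepsilon+\kappa\|\Gamma\|_*$, which proves
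the bound.

(ii) For any $\tau$, the triple $(Y,Z,U)$ stopped at $\tau$ is a supersolution
with terminal value $Y(\tau)\ge\psi(\tau)$. Theorem~\ref{comp} gives
$Y(0)\ge X^{\psi,\tau}(0)$.
\end{proof}

Part (i) contains the estimate of \cite[Theorem 2.6(ii)]{TA} at $\sigma=0$, and
does not use (A4).

\subsection{A counterexample}

In Theorem~\ref{stop}(ii), hypothesis (B1) cannot be reduced to (A4), and it
does not yield the formula beyond time zero.

\begin{proposition}\label{counter}
Let $T=3$. For each of the following statements there are a measure $m$, a
position $\psi\in\mathcal S^2$ and a linear generator satisfying {\rm(A3)} and
{\rm(A4)}, with $K$ as small as we wish, for which the statement holds.
\begin{itemize}
\item[(i)] $Y(0)<\sup_\tau X^{\psi,\tau}(0)$.
\item[(ii)] The generator does not depend on $y$, and for every stopping time
$\sigma'$ with $\P(\sigma'>0)>0$, identity \eqref{claim} fails at some stopping
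time $\sigma\le\sigma'$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $m$ be a mass $\lambda>0$ at one point $\zeta_0$, and let $N(t)$ be the
corresponding Poisson process. For $0\le k<1$ put
\[
f(t,y,z,u)=\big(k\,y(-1)-\lambda\,u(-1,\zeta_0)\big)\1_{(1,2]}(t).
\]
Let $\alpha$ be the Dirac mass at $-1$. Then (A3) holds with $K=k^2+\lambda$,
by the Cauchy--Schwarz inequality, and (A4) holds with
$\theta=-\1_{(1,2]}(t)$. We take $k$ and $\lambda$ small enough for
\eqref{small}.

Set $x=-k\lambda/(2(1-k))$, $Z=0$, $U=\1_{(0,1]}$ and
\[
Y(t)=\begin{cases}
x+N(t)-\lambda t,&0\le t\le1,\\[2pt]
Y(1)-\int_0^{t-1}\big(kY(s)-\lambda\big)\,ds,&1\le t\le2,\\[2pt]
Y(2),&2\le t\le3.
\end{cases}
\]
Then $dY=-f(t,Y_t,Z_t,U_t)\,dt+dM^{Z,U}$, and
\[
Y(2)=(1-k)x+\frac{k\lambda}2+N(1)-k\int_0^1N(s)\,ds
=N(1)-k\int_0^1N(s)\,ds\ge0.
\]
Define $\psi(t)=Y(t)-\min(1,3-t)\,Y(t)^+$. Then $\psi\in\mathcal S^2$,
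$\psi\le Y$ and $\psi(3)=Y(3)$. So $(Y,Z,U)$ with $A=0$ is the solution of the
reflected BSDE with data $(3,\psi(3),f,\psi)$. On the other hand $\psi(2)=0$
and $f(t,0,0,0)=0$, so $X^{\psi,2}\equiv0$.

(i) If $k>0$, then $Y(0)=x<0=X^{\psi,2}(0)$.

(ii) Take $k=0$. Choose $r\in(0,1)$ so small that the event
$\{\sigma'>0,\ N(r)=0\}$ has positive probability, and let
$\sigma=\sigma'\wedge r$. On this event,
$Y(\sigma)=-\lambda\sigma<0=X^{\psi,2}(\sigma)$.
\end{proof}

With $k=\lambda=10^{-3}$ we have $9KTe\max(1,T)<1$. The example in (i) then
satisfies both smallness conditions of \cite{TA} and contradicts
Theorem 2.6(i) there.

\section{Robust optimal stopping at time zero}

Let $(f^\delta)_{\delta\in\mathcal A}$ be a family of generators, and let
$X^{\delta,\psi,\tau}$ be the first component of the solution with data
$(\tau,\psi(\tau),f^\delta)$. The lower and upper values of the game at time
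zero are
\[
\underline V=\sup_\tau\inf_\delta X^{\delta,\psi,\tau}(0),\qquad
\overline V=\inf_\delta\sup_\tau X^{\delta,\psi,\tau}(0).
\]
The least worst-case risk is $-\underline V$. Theorem 5.4 of \cite{TA} asserts
that $\underline V=\overline V=Y(0)$ under (A3) and (A4), when the family has a
smallest member and $Y$ solves the reflected equation for that member.
Proposition~\ref{counter}(i), with a family of one element, contradicts this.
The following version holds.

\begin{theorem}
Let $\psi\in\mathcal S^2$, and let every $f^\delta$ satisfy {\rm(A3)} and
\eqref{small}. Suppose that some $f=f^{\bar\delta}$ satisfies $f\le f^\delta$
for all $\delta$, and that this $f$ satisfies {\rm(B1)} or {\rm(B2)}. Let
$(Y,Z,U,A)$ solve the reflected BSDE with data $(T,\psi(T),f,\psi)$. Then
\[
\underline V=\overline V=Y(0).
\]
If moreover $A$ is continuous and $\tau^*=\inf\{t:Y(t)=\psi(t)\}$, then
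$(\tau^*,\bar\delta)$ is a saddle point: for all $\tau$ and $\delta$,
\[
X^{\bar\delta,\psi,\tau}(0)\le X^{\bar\delta,\psi,\tau^*}(0)
\le X^{\delta,\psi,\tau^*}(0).
\]
\end{theorem}

\begin{proof}
The solution $\Theta$ with data $(\tau,\psi(\tau),f^\delta)$ is a supersolution
for $(\tau,\psi(\tau),f)$, with increasing process
$\int_0^{\cdot\wedge\tau}(f^\delta-f)(s,\Theta_s)\,ds$. By Theorem~\ref{comp},
\begin{equation}\label{worst}
\inf_\delta X^{\delta,\psi,\tau}(0)=X^{\bar\delta,\psi,\tau}(0)
\qquad\text{for every }\tau.
\end{equation}
Hence
$\underline V=\sup_\tau X^{\bar\delta,\psi,\tau}(0)\ge\overline V\ge\underline V$.
By Theorem~\ref{stop}(ii), this supremum is $Y(0)$.

If $A$ is continuous, then \eqref{sko} becomes $\int_0^T(Y-\psi)\,dA=0$, so
$A(\tau^*)=0$. Since $Y(\tau^*)=\psi(\tau^*)$, uniqueness for the unreflected
equation gives $X^{\bar\delta,\psi,\tau^*}(0)=Y(0)$. The two inequalities now
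follow from Theorem~\ref{stop}(ii) and \eqref{worst}.
\end{proof}

\end{document}
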